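\documentclass[11pt,a4paper]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{model}{Model}
\DeclareMathOperator{\Det}{Det}
\DeclareMathOperator{\Tr}{Tr}

\title{A short proof of stability for Cournot duopoly games\\ with unit-elastic demand and quadratic costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li and Su studied nine duopoly games with price $1/(q_1+q_2)$ and costs $c_iq_i^2$. They showed by computer algebra, one game at a time, that each has a unique positive equilibrium, which is locally stable for all $c_1,c_2>0$ and all adaptive weights in $(0,1)$. We prove this by hand for the nine games together. Two derivatives suffice: one shows that the elasticity of the best response lies in $(-1,1)$, and the other that a player using the local monopolistic approximation is, to first order, an adaptive player. The same computation gives the exact stability regions for linear costs. A brief supplement shows that, with quadratic costs, the equilibrium attracts every positive initial state.
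\end{abstract}

\section{Models}

Two firms sell the same good. In period $t$ firm $i$ produces $q_i(t)>0$ at cost $c_iq_i^2(t)$, where $c_i>0$, and the price is $1/Q$, where $Q=q_1+q_2$. When discussing a single firm we drop its index and write $x$ for its own output and $y$ for that of its rival, so that $Q=x+y$.

The profit $x/(x+y)-cx^2$ is strictly concave in $x$, with first order condition
\begin{equation}\label{eq:foc}
y=2cx(x+y)^2.
\end{equation}
For fixed $y>0$, the right side increases in $x$ from $0$ to $\infty$ with positive derivative. Hence \eqref{eq:foc} defines a smooth positive function $x=R(y)$, the \emph{best response}.

A \emph{rational} player (R) responds best to the output that its rival chooses in the same period. The other three types of players compute their next output $T(x,y)$ from the current outputs. A \emph{boundedly rational} player (B) takes
\[
T(x,y)=R(y).
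\]
An \emph{adaptive} player (A) has a weight $K\in(0,1)$ and takes
\[
T(x,y)=(1-K)x+KR(y).
\]
A \emph{local monopolistic approximation} player (L) replaces the price function by its tangent at $Q$. It therefore maximizes $z\,[1/Q-(z-x)/Q^2]-cz^2$ over $z$, and takes
\[
T(x,y)=S(x,y):=\frac{2x+y}{2(1+cQ^2)}.
\]

The nine games of Li and Su \cite{LiSu} form two families. The letters in each name give the types of firms 1 and 2.

\begin{model}[LL, LB, BB, AB, AL, AA]
Each firm follows one of the rules B, A, L:
\begin{equation}\label{eq:sim}
\left\{\begin{aligned}
q_1(t+1)&=T_1(q_1(t),q_2(t)),\\
q_2(t+1)&=T_2(q_2(t),q_1(t)).
\end{aligned}\right.
\end{equation}
In Model AA the firms have their own weights $K_1$ and $K_2$.
\end{model}

\begin{model}[BR, LR, AR]
Firm 1 follows one of the rules B, A, L, and firm 2 is rational:
\begin{equation}\label{eq:seq}
\left\{\begin{aligned}
q_1(t+1)&=T_1(q_1(t),q_2(t)),\\
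q_2(t+1)&=R_2(q_1(t+1)).
\end{aligned}\right.
\end{equation}
\end{model}

An \emph{equilibrium} is a fixed point with $q_1,q_2>0$. We call it \emph{locally stable} if the eigenvalues of the Jacobian matrix there lie in the open unit disc. This is the property verified in \cite{LiSu}, and it implies local asymptotic stability.

\section{Method Description}\label{sec:method}

Bischi, Naimzada and Sbragia \cite{BNS} settled Model LL by computing its equilibrium and inserting it into Jury's inequalities.

\begin{proposition}[\cite{BNS}]\label{prop:ll}
For all $c_1,c_2>0$, Model LL has exactly one equilibrium, and it is locally stable.
\end{proposition}

The main result of \cite{LiSu} is that the same holds in all nine models. There, the equilibrium equations and stability inequalities of each model are treated as a semi-algebraic system by the method of \cite{LiWang}. This takes a triangular decomposition, a border polynomial, a sample point in each region cut out by that polynomial, and an exact count of real roots at each sample point.

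We instead measure each firm's deviation as a fraction of its equilibrium output, and show that the larger of the two fractions shrinks. Bounding eigenvalues by a weighted maximum norm is a standard device. The equilibrium in Step~1 is known from \cite{BNS}, and \cite{LiSu} also differentiates \eqref{eq:foc} implicitly. Close in spirit to Step~3 is the work of Andaluz, Casinos and Jarne \cite{ACJ}, who relate stability under several expectation schemes to stability of Cournot's original process, for general demand and costs. No result of these papers is used in the three steps below.

\medskip
\noindent\textbf{Step 1. All nine models have the same unique equilibrium.}
Clearing the denominator in $S(x,y)=x$ gives \eqref{eq:foc}. So the rule L, like B and A, satisfies
\begin{equation}\label{eq:rest}
T(x,y)=x\iff x=R(y).
\end{equation}
In every model the equilibria are therefore the positive solutions of
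\[
q_2/q_1=2c_1Q^2,\qquad q_1/q_2=2c_2Q^2.
\]
Multiplying and dividing these equations gives the equivalent pair
\[
Q=(4c_1c_2)^{-1/4},\qquad q_2/q_1=\sqrt{c_1/c_2}.
\]
This sum and this ratio determine exactly one positive point $E=(q_1^*,q_2^*)$.

\medskip
\noindent\textbf{Step 2. The best response is inelastic.}
Let $y>0$ and $x=R(y)$, and let $\varepsilon=yR'(y)/R(y)$ be the elasticity of $R$. Taking logarithms in \eqref{eq:foc} and applying $y\,\mathrm{d}/\mathrm{d}y$ gives $1=\varepsilon+2(x\varepsilon+y)/(x+y)$, that is,
\begin{equation}\label{eq:eps}
\varepsilon=\frac{x-y}{3x+y}\in(-1,1).
\end{equation}

\medskip
\noindent\textbf{Step 3. Every rule is adaptive to first order.}
Put $k=1-\partial T/\partial x$, evaluated at $E$. By \eqref{eq:rest} we have $T(R(y),y)=R(y)$ for all $y$, and differentiating this identity gives $\partial T/\partial y=kR'$ at $E$. Thus, in the relative deviations $u_i=(q_i-q_i^*)/q_i^*$, the rule of firm $i$ has the linearization
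\begin{equation}\label{eq:lin}
u_i(t+1)=(1-k_i)\,u_i(t)+k_i\varepsilon_i\,u_{-i}(t),
\end{equation}
where $-i$ denotes the rival and $\varepsilon_i$ is taken at $E$.

For B we have $k=1$, and for A we have $k=K$. For L, differentiate $2(1+cQ^2)S=2x+y$ in $x$. At $E$ we have $S=x$ and $2cxQ=y/Q$, so
\[
1-k=\frac{1-2cxQ}{1+cQ^2}=\frac{x/Q}{1+cQ^2}\in(0,1).
\]
Hence $0<k\le1$ in all three cases. By \eqref{eq:eps}, the absolute values of the two coefficients in \eqref{eq:lin} add up to
\begin{equation}\label{eq:row}
(1-k_i)+k_i|\varepsilon_i|<1.
\end{equation}

\medskip
The modulus of an eigenvalue is at most the largest absolute row sum of the matrix, as one sees from a coordinate of largest modulus of an eigenvector. So Step~1 and \eqref{eq:row} prove Proposition~\ref{prop:ll}. The other eight models need no further computation.

\section{Stability Analysis}

\subsection{Models LL, LB, BB, AB, AL and AA}

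In the coordinates $(u_1,u_2)$, equation \eqref{eq:lin} gives the Jacobian matrix of \eqref{eq:sim} at $E$ as
\begin{equation}\label{eq:J}
J=\begin{bmatrix}1-k_1&k_1\varepsilon_1\\ k_2\varepsilon_2&1-k_2\end{bmatrix}.
\end{equation}
Both absolute row sums are less than $1$ by \eqref{eq:row}. Together with Step~1, this proves our first theorem.

\begin{theorem}\label{thm:sim}
Let $c_1,c_2>0$ and let the adaptive weights lie in $(0,1)$. Then $E$ is the only equilibrium of each of Models LL, LB, BB, AB, AL and AA, and it is locally stable.
\end{theorem}

\subsection{Models BR, LR and AR}

The second equation of \eqref{eq:seq} linearizes to $u_2(t+1)=\varepsilon_2u_1(t+1)$, so $J$ is replaced by
\begin{equation}\label{eq:JR}
J_R=\begin{bmatrix}1-k_1&k_1\varepsilon_1\\ \varepsilon_2(1-k_1)&\varepsilon_2k_1\varepsilon_1\end{bmatrix}.
\end{equation}
The first row is unchanged and the second is $\varepsilon_2$ times the first. Since $|\varepsilon_2|<1$, both absolute row sums are again less than $1$.

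\begin{theorem}\label{thm:seq}
Let $c_1,c_2>0$ and $K\in(0,1)$. Then $E$ is the only equilibrium of each of Models BR, LR and AR, and it is locally stable.
\end{theorem}

This completes the proof of the main result of \cite{LiSu}, which is stated there as Proposition~1 and Theorems 1--5, 7, 9 and 11. The two remaining subsections are supplements to it.

\subsection{Models with Linear Costs}

Following Fisher \cite{Fisher}, Li and Su interpret their result as a stabilizing effect of increasing marginal costs, and they compare it with the case of costs $c_iq_i$. That case was treated by Puu \cite{Puu} for Model BB, by Bischi, Naimzada and Sbragia \cite{BNS} for LL, by Cavalli and Naimzada \cite{CN} for LB, BR and LR, by Agliari \cite{Agliari} for AA, and in \cite{LiSu} for AR, AB and AL. Steps 1--3 recover all these cases.

With linear costs, \eqref{eq:foc} becomes $y=cQ^2$, and the rule L becomes $S=x+(y-cQ^2)/2$. Any truncation of outputs at zero has no effect near a positive fixed point. Property \eqref{eq:rest} persists, and so do \eqref{eq:lin}, \eqref{eq:J} and \eqref{eq:JR}. Adding the equilibrium equations $q_{-i}=c_iQ^2$ gives $Q=1/(c_1+c_2)$, so the only equilibrium is $q_i^*=c_{-i}/(c_1+c_2)^2$. The rules B and A still have $k=1$ and $k=K$, while L has $k_i=c_iQ=c_i/(c_1+c_2)$.

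The essential change is in Step~2. It now reads $1=2(x\varepsilon+y)/(x+y)$, so that $\varepsilon=(x-y)/(2x)$, which is unbounded below. Put $r=c_1/c_2=q_2^*/q_1^*$ and
\[
\mu=1-\varepsilon_1\varepsilon_2=\frac{(r+1)^2}{4r}.
\]

By Jury's criterion \cite{Jury}, both eigenvalues of a real $2\times2$ matrix lie in the open unit disc if and only if $1\pm\Tr+\Det>0$ and $\Det<1$. Here $\Tr J=2-k_1-k_2\ge0$ and $\Det J=1-k_1-k_2+k_1k_2\mu$, so
\[
1+\Tr J+\Det J\ \ge\ 1-\Tr J+\Det J=k_1k_2\mu>0,
\]
and only $\Det J<1$ remains. The matrix $J_R$ has eigenvalues $0$ and $1-k_1\mu$. Local stability is therefore equivalent to
\[
\mu<\frac1{k_1}+\frac1{k_2}\quad\text{for \eqref{eq:sim}},\qquad\qquad
\mu<\frac2{k_1}\quad\text{for \eqref{eq:seq}}.
\]
Inserting the values of $k_1$ and $k_2$ yields the following list.

\begin{proposition}\label{prop:linear}
Let the costs be $c_iq_i$ with $c_i>0$, let the adaptive weights lie in $(0,1)$, and put $r=c_1/c_2$. Each model has exactly one equilibrium, which is locally stable if and only if the corresponding condition below holds.
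\[
\begin{array}{l|l}
\text{Model}&\text{Condition}\\ \hline
\mathrm{LL}&r>0\\
\mathrm{LB}&r<3+2\sqrt3\\
\mathrm{BB},\ \mathrm{BR}&3-2\sqrt2<r<3+2\sqrt2\\
\mathrm{LR}&r<7\\
\mathrm{AR}&K(r+1)^2<8r\\
\mathrm{AB}&K(r-1)^2<4r\\
\mathrm{AL}&K(r+1)(1-3r)<4r\\
\mathrm{AA}&K_1K_2(r+1)^2<4(K_1+K_2)r
\end{array}
\]
\end{proposition}

For fixed weights, every condition except that of LL fails as $r\to0$ or as $r\to\infty$. By Theorems \ref{thm:sim} and \ref{thm:seq}, quadratic costs thus strictly enlarge the stability region in eight models, while Model LL is always stable under either kind of cost.

The list corrects two slips in \cite{LiSu}. Propositions 3 and 4 there print $3\pm2\sqrt3$ for Models BB and BR, and Theorem~10 prints the inequality for Model AL in the reverse direction. Neither affects the results on quadratic costs.

\subsection{Models with Quadratic Costs: Global Stability}

Convergence of duopolies with two L players was studied in \cite{BNS,NT}, and Ghosh \cite{Ghosh} proved convergence of alternating best responses for two players with the same convex cost. For the nine models with quadratic costs, convergence follows because the row sum bound holds away from $E$ as well. We use the maximum norm in logarithmic coordinates, which is Thompson's metric \cite{Thompson}. The same idea underlies the two-sided scalable maps of Sung and Leung \cite{SL} in power control.

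We claim that each rule satisfies
\begin{equation}\label{eq:global}
x\left|\frac{\partial T}{\partial x}\right|+y\left|\frac{\partial T}{\partial y}\right|<T\qquad\text{for all }x,y>0.
\end{equation}
For A, and for B with $K=1$, the left side is $(1-K)x+K|\varepsilon|R(y)$, so \eqref{eq:eps} applies. For L, consider the numbers
\[
s=\frac xQ,\qquad a=\frac{2x}{2x+y},\qquad b=as,\qquad w=\frac{cQ^2}{1+cQ^2},
\]
all of which lie in $(0,1)$. Since $a+b=2s$,
\begin{align*}
\frac xS\,\frac{\partial S}{\partial x}&=a-2ws=(1-w)a-wb,\\
\frac yS\,\frac{\partial S}{\partial y}&=1-a-2w(1-s)=(1-w)(1-a)-w(1-b).
\end{align*}
Each line ends in a difference of two positive numbers, and these four numbers add up to $1$. This proves \eqref{eq:global}.

In the coordinates $z=(\ln q_1,\ln q_2)$, each model is a smooth map $\Phi$ of $\mathbb R^2$ fixing the point $z^*$ that corresponds to $E$. By \eqref{eq:global}, $\|D\Phi\|_\infty<1$ everywhere. For \eqref{eq:seq} we use here that the second row of $D\Phi$ is the first multiplied by an elasticity of $R_2$. Given $z(0)$, let $\theta<1$ be the maximum of $\|D\Phi\|_\infty$ on the compact square $\|z-z^*\|_\infty\le\|z(0)-z^*\|_\infty$. On this square the mean value inequality gives
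\[
\|\Phi(z)-z^*\|_\infty\le\theta\,\|z-z^*\|_\infty.
\]
Hence the orbit stays in the square, and $\|z(t)-z^*\|_\infty\le\theta^t\|z(0)-z^*\|_\infty$. We have proved the following.

\begin{theorem}\label{thm:global}
Let the costs be $c_iq_i^2$ with $c_i>0$, and let the adaptive weights lie in $(0,1)$. In each of the nine models, every orbit with $q_1(0),q_2(0)>0$ converges geometrically to $E$.
\end{theorem}

\begin{thebibliography}{99}

\bibitem{Agliari} A.~Agliari. Homoclinic connections and subcritical Neimark bifurcation in a duopoly model with adaptively adjusted productions. \emph{Chaos, Solitons \& Fractals}, 29(3):739--755, 2006.

\bibitem{ACJ} J.~Andaluz, J.~Casinos, and G.~Jarne. On the dynamic stability of the Cournot duopoly solution under bounded rationality. \emph{Rect@}, 22(1):51--62, 2021.

\bibitem{BNS} G.~I. Bischi, A.~K. Naimzada, and L.~Sbragia. Oligopoly games with local monopolistic approximation. \emph{Journal of Economic Behavior \& Organization}, 62(3):371--388, 2007.

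\bibitem{CN} F.~Cavalli and A.~Naimzada. Nonlinear dynamics and convergence speed of heterogeneous Cournot duopolies involving best response mechanisms with different degrees of rationality. \emph{Nonlinear Dynamics}, 81(1):967--979, 2015.

\bibitem{Fisher} F.~M. Fisher. The stability of the Cournot oligopoly solution: The effects of speeds of adjustment and increasing marginal costs. \emph{The Review of Economic Studies}, 28(2):125--135, 1961.

\bibitem{Ghosh} A.~Ghosh. Best-response dynamics in Tullock contests with convex costs. arXiv:2310.03528, 2023.

\bibitem{Jury} E.~I. Jury. \emph{Inners and Stability of Dynamic Systems}. Wiley, New York, 1974.

\bibitem{LiSu} X.~Li and L.~Su. Stability of Cournot duopoly games with isoelastic demands and quadratic costs. arXiv:2112.05948, 2021.

\bibitem{LiWang} X.~Li and D.~Wang. Computing equilibria of semi-algebraic economies using triangular decomposition and real solution classification. \emph{Journal of Mathematical Economics}, 54:48--58, 2014.

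\bibitem{NT} A.~K. Naimzada and F.~Tramontana. Controlling chaos through local knowledge. \emph{Chaos, Solitons \& Fractals}, 42(4):2439--2449, 2009.

\bibitem{Puu} T.~Puu. Chaos in duopoly pricing. \emph{Chaos, Solitons \& Fractals}, 1(6):573--581, 1991.

\bibitem{SL} C.~W. Sung and K.-K. Leung. A generalized framework for distributed power control in wireless networks. \emph{IEEE Transactions on Information Theory}, 51(7):2625--2635, 2005.

\bibitem{Thompson} A.~C. Thompson. On certain contraction mappings in a partially ordered vector space. \emph{Proceedings of the American Mathematical Society}, 14(3):438--443, 1963.

\end{thebibliography}

\end{document}
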